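# Many local solutions from one small table – a short proof of the 1.4933 bound for the Standard Quadratic Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bomze, Schachinger and Ullrich showed that the largest possible number of strict local maximizers of a quadratic form on the standard simplex in $n$ variables has exponential growth rate at least $15120^{1/24}\approx 1.4933$. Their proof rests on an instance of order 24 that was found and verified by computer. We give a short proof without a computer. Once the 24 variables are arranged in a $3\times 8$ table, the support of a local maximizer is forced into one shape, and this shape can be placed in $3\cdot 8!/2^3=15120$ ways. The same argument covers all the restricted matrix classes for which the bound was stated. In a separate section, which needs some hand arithmetic, we recover their explicit bounds for finite $n$ and raise the growth rate for unrestricted symmetric matrices to $80640^{1/28}\approx 1.4970$.

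**Keywords** Local Solutions; Quadratic Optimization; Evolutionary Stability; Transportation Polytope

## 1 Introduction

### 1.1 Background and motivation

For a symmetric $n\times n$ matrix $A$, the *Standard Quadratic Optimization Problem (StQP)* is

$$\max_{x\in\Delta^n} x^\top Ax,\qquad \Delta^n=\Big\{x\in\mathbb R^n:\ x\ge 0,\ \sum_i x_i=1\Big\}. \tag{1}$$

Its strict local maximizers are the evolutionarily stable strategies (*ESSs*) of the partnership game with payoff matrix $A$. How many of them can coexist?

Maximal cliques of graphs give about $3^{n/3}\approx1.4422^n$, by the example of Moon and Moser [6]. Vickers and Cannings [8] beat this with 14 ESSs in order 7. Broom, Cannings and Vickers [2] reached the basis $30^{1/9}\approx1.4592$, and showed that the counts of two instances can be multiplied. Bomze, Schachinger and Ullrich [1] then obtained $15120^{1/24}\approx1.4933$. They develop a perturbation and composition theory, search among cyclically symmetric matrices, and certify the resulting instance of order 24 by examining its supports in exact arithmetic.

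Our proof needs neither the perturbation theory nor the enumeration. A congruence rules out degeneracy, two estimates determine the shape of a support, and symmetry shows that every support of that shape occurs. In particular, no first- or second-order *sufficient* condition has to be checked.

The instance is evidently that of [1] in other coordinates (Remark 3). Its supports are those of the vertices of the central $3\times8$ transportation polytope. These vertices, and their description by forests, are classical; see Klee and Witzgall [5] and the survey [3]. This observation guided the proof, but no result on transportation polytopes is used.

### 1.2 Basic definitions and notation

We write $[1:n]=\{1,\dots,n\}$, $I_n$ for the identity matrix and $E_n$ for the all-ones matrix. Adding a multiple of $E_n$ to $A$ does not change the maximizers of (1). The *support* of $x$ is $I(x)=\{i:x_i>0\}$.

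A point $x\in\Delta^n$ is a *KKT point* if $(Ax)_i\le x^\top Ax$ for all $i$, with equality for $i\in I(x)$. Every local maximizer is a KKT point. As in [1], we consider two classes of symmetric matrices:

- $\mathcal F^r$: at every KKT point $x$, the inequality is strict for all $i\notin I(x)$.
- $\mathcal F^d$: all local maximizers are strict, and this remains true under all sufficiently small diagonal perturbations.

Let $U_n$ be the largest number of ESSs of a symmetric matrix of order $n$. The numbers $U_n^{(d)}$ and $U_n^{(r)}$ are the maxima over $\mathcal F^d$ and $\mathcal F^r$. The numbers $U_n^{(g)}$, $U_n^{(s)}$ and $U_n^{(c)}$ are the maxima over those matrices in $\mathcal F^r$ for which, respectively,

- every ESS is a global maximizer,
- all ESSs have the same support size,
- the matrix is cyclically symmetric (symmetric and circulant).

The growth rates $\gamma,\gamma^{(d)},\gamma^{(r)},\gamma^{(g)},\gamma^{(s)}$ are the limits of the corresponding $n$-th roots, and $\gamma^{(c)}$ is the upper limit. The five limits exist [1, 2]. We do not need this fact, since we bound the lower limits. The main result of [1], Corollary 22(a) there, says that all six rates are at least $15120^{1/24}$.

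Section 2 contains the complete proof of this result. Section 3 is a supplement, which treats the finite-order bounds of [1, Corollary 22(b),(c)] and improves the bound on $\gamma$.

## 2 Constructing a rich ESS pattern

### 2.1 Robustness from a congruence

**Lemma 1.** *Let $A$ be a symmetric integer matrix with $A\equiv I_n \pmod p$ for some integer $p\ge2$. Then each support carries at most one KKT point, every local maximizer is strict, and $A\in\mathcal F^d\cap\mathcal F^r$.*

*Proof.* An integer matrix congruent to the identity has determinant $\equiv1\pmod p$, so it is nonsingular. This applies to every principal submatrix $A_I$.

A KKT point with support $I$ is a multiple of $A_I^{-1}(1,\dots,1)^\top$ with coordinate sum 1, so it is unique. Hence there are finitely many local maximizers. They are all strict, because a non-strict one is a limit of others. Principal submatrices stay nonsingular under small perturbations, so $A\in\mathcal F^d$.

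Suppose a KKT point $x$ with support $I$ had $(Ax)_j=x^\top Ax$ for some $j\notin I$. Then

$$\sum_{k\in I}(a_{ik}-a_{jk})x_k=0\qquad\text{for all } i\in I.$$

The matrix of this system is again congruent to the identity, so $x=0$, which is impossible. Thus $A\in\mathcal F^r$. $\square$

### 2.2 The instance of order 24

Write $x\in\Delta^{24}$ as a $3\times8$ table $(x_{ij})$, with row sums $r_i$ and column sums $c_j$. Define the symmetric matrix $A$ by

$$x^\top Ax=\sum_{i,j}x_{ij}^2-8\sum_i r_i^2-8\sum_j c_j^2 . \tag{2}$$

Its diagonal entries are $-15$. The entry for two distinct cells is $-8$ if they share a row or a column, and $0$ otherwise. So $A\equiv I_{24}\pmod 8$, and $x^\top Ax<0$ on $\Delta^{24}$.

**Proposition 2.** *The form (2) has exactly 15120 local maximizers on $\Delta^{24}$. All are strict and global, and all have support size 10.*

*Proof.* Let $x$ be a local maximizer. We have $(Ax)_{ij}=x_{ij}-8r_i-8c_j$. If $x_{ij}>0$, the KKT conditions give $(Ax)_{ij}\ge(Ax)_{kl}\ge-8r_k-8c_l$ for every cell $(k,l)$. Taking first $l=j$ and then $k=i$, we get

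$$8(r_i-r_k)\le x_{ij},\qquad 8(c_j-c_l)\le x_{ij}\qquad\text{whenever } x_{ij}>0. \tag{3}$$

Since $x_{ij}\le c_j$, it follows that $7c_j\le 8c_l$ for all $j,l$. In particular, no column is zero. Call a column *pure* if it has exactly one positive entry.

*The support has at most 10 cells.* View its cells as the edges of a bipartite graph on the 3 rows and the 8 columns. Suppose this graph has a cycle. Alternating entries $\pm1$ along it give a table $d$ with zero row and column sums, so $d^\top Ad=\|d\|^2>0$. The form is then strictly convex along a feasible segment $x\pm\varepsilon d$, contradicting local maximality. So the graph is a forest on 11 vertices and has at most 10 edges.

*No row contains the positive entries of three pure columns.* Suppose row $i$ does. At these three cells, $(Ax)_{ij}=-7x_{ij}-8r_i$ takes the same value, so the three entries equal some $y>0$. Then $r_i\ge3y$. By (3), the other two row sums are at least $3y-y/8$, and the other five column sums are at most $8y/7$. Adding up by rows and by columns gives

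$$\frac{35}{4}\,y\;\le\;1\;\le\;\frac{61}{7}\,y,$$

which is false because $245>244$.

Hence at most six columns are pure, and the support has at least $6+2\cdot2=10$ cells. Equality must hold. So there are two pure columns for each row, and the remaining two columns have two positive entries each. These two columns use different pairs of rows, since there is no cycle. Up to permutations of rows and of columns, the support is therefore

$$\begin{pmatrix}*&*&0&0&0&0&*&0\\ 0&0&*&*&0&0&*&*\\ 0&0&0&0&*&*&0&*\end{pmatrix}.$$

There are $3\cdot8!/2^3=15120$ such supports: choose the row with four cells, then arrange the columns.

A global maximizer exists, and permutations of rows and of columns preserve (2). So each of these supports carries a global maximizer. By Lemma 1, these maximizers are strict and there are no other local maximizers. $\square$

**Remark 3.** Identify $z\in\mathbb Z_{24}$ with the cell $(z\bmod3,\ z\bmod8)$. Two cells share a row or a column exactly when their difference is divisible by 3 or by 8. So $A$ is cyclically symmetric in this ordering.

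The matrix $A+15E_{24}$ has zero diagonal, and its entries at cyclic distances $1,\dots,12$ are

$$15,15,7,15,15,7,15,7,7,15,15,7.$$

The version of [1, Table 1] available to us prints only eleven entries for $n=24$. They form this list with one of the two adjacent 7s omitted.

### 2.3 Combining matrices

The next lemma is the product construction of [2], in block diagonal form.

**Lemma 4.** *Let $B_1,\dots,B_m$ be symmetric matrices whose forms are negative on their simplices, and let $B=\operatorname{Diag}(B_1,\dots,B_m)$. The local maximizers for $B$ are exactly the points $(\alpha_1p_1,\dots,\alpha_mp_m)$, where each $p_b$ is a local maximizer for $B_b$ and*

$$\alpha_b=\frac{\sigma_b^{-1}}{\sum_k\sigma_k^{-1}},\qquad \sigma_b=-p_b^\top B_bp_b>0. \tag{4}$$

*The value at such a point is $-(\sum_b\sigma_b^{-1})^{-1}$. The point is strict if all $p_b$ are strict.*

*Proof.* Any point of the simplex can be written as $x=(\alpha_1p_1,\dots,\alpha_mp_m)$, with $\alpha$ and the $p_b$ in their simplices. By the Cauchy–Schwarz inequality,

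$$x^\top Bx=-\sum_b\sigma_b\alpha_b^2\le-\Big(\sum_b\sigma_b^{-1}\Big)^{-1},$$

with equality exactly when (4) holds.

The middle expression is strictly concave in $\alpha$, so a local maximizer satisfies (4). Then every $\alpha_b$ is positive, and varying $p_b$ alone shows that $p_b$ is a local maximizer.

Conversely, near a point of the stated form, $\alpha$ and the $p_b$ depend continuously on $x$, so no $\sigma_b$ can decrease. The right-hand side is strictly decreasing in each $\sigma_b$. This gives local maximality, and also strictness if all $p_b$ are strict. $\square$

### 2.4 Consequences for counting ESSs

**Theorem 5.** *For every $n$ there is a matrix of order $n$ in $\mathcal F^d\cap\mathcal F^r$ with exactly $15120^{\lfloor n/24\rfloor}$ local maximizers, all strict, all global, and all of the same support size. If $24$ divides $n$, the matrix can be taken cyclically symmetric. Hence*

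$$\min\big(\gamma,\gamma^{(r)},\gamma^{(d)},\gamma^{(g)},\gamma^{(s)},\gamma^{(c)}\big)\ge\sqrt[24]{15120}\approx1.4933 .$$

*Proof.* Let $n=24m+k$ with $0\le k<24$. Take the block diagonal matrix with $m$ blocks $A$ and $k$ blocks $(-7)$ of order one. It is congruent to $I_n$ modulo 8, so Lemma 1 applies. By Proposition 2 and Lemma 4, it has exactly $15120^m$ local maximizers. They have the same value, so they are global, and they have support size $10m+k$.

If $k=0$, give coordinate $z\in\mathbb Z_{24}$ of block $b\in\{0,\dots,m-1\}$ the index $mz+b\in\mathbb Z_{24m}$. An entry is then zero unless the difference of its indices is a multiple $mu$ of $m$. In that case it equals the entry of $A$ for the difference $u$. So the matrix is circulant. $\square$

## 3 Coexistence of many ESSs in other orders

### 3.1 From polytopes to the simplex

In this section, $P\subset\mathbb R^n$ is the intersection of the nonnegative orthant with an affine subspace on which the coordinate sum is a positive constant. Thus $P$ is a polytope. For symmetric $Q$, a vertex $v$ is a strict local maximizer of $x^\top Qx$ on $P$ if

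$$v^\top Q(w-v)<0\quad\text{for all vertices } w \text{ adjacent to } v. \tag{5}$$

Indeed, the vectors $w-v$ generate the cone of feasible directions, so the linear term dominates near $v$. The next lemma combines the classical quadratic penalty with Lemma 1.

**Lemma 6.** *If a quadratic form $x^\top Qx$ has $N$ strict local maximizers on $P$, then $U_n\ge N$.*

*Proof.* After scaling, $P=\{x\in\Delta^n:Mx=0\}$ for some matrix $M$. Choose disjoint closed balls $K_v$ centred at the $N$ maximizers $v$, so that $v$ is the only global maximizer on $P\cap K_v$.

The points of $\Delta^n\cap\partial K_v$ with $x^\top Qx\ge v^\top Qv$ form a compact set on which $Mx\neq0$. So for large $t$, the matrix $B=Q-tM^\top M$ satisfies

$$x^\top Bx<v^\top Bv\qquad\text{for all } v \text{ and all } x\in\Delta^n\cap\partial K_v.$$

These inequalities persist when $B$ is replaced by $p^{-2}(I_n+p\lfloor pB\rfloor)$, rounded entrywise, for a large integer $p$. The new form therefore has a local maximizer on $\Delta^n$ inside each ball. These maximizers are strict by Lemma 1. $\square$

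### 3.2 Three constructions

The first construction is another transportation polytope.

**Proposition 7.** $U_{28}\ge80640$.

*Proof.* Let $P$ consist of the nonnegative $4\times7$ tables with row sums 7 and column sums 4. Choose one of the 16 trees on the four rows, and assign the seven columns bijectively to its four nodes and three edges. Define a table $v$, row weights $u_i$ and column weights $w_j$ as follows. Put $u_i=2$ if row $i$ is a leaf, and $u_i=0$ otherwise.

- The column of node $i$ has entry 4 in row $i$, and weight $4-u_i$.
- The column of an edge at a leaf has entry 3 in the leaf row, entry 1 in the row at the other end, and weight 1.
- The column of the middle edge of a path has entry 2 in both of its rows, and weight 2.

All other entries are zero. This gives $16\cdot7!=80640$ distinct points $v\in P$, each supported on a spanning tree of the bipartite row–column graph.

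We have $u_i+w_j=v_{ij}$ on the support of $v$, and $u_i+w_j>0$ everywhere. So for $x\in P$,

$$v^\top x\le\sum_{i,j}(u_i+w_j)x_{ij}=\sum_{i,j}(u_i+w_j)v_{ij}=v^\top v .$$

Equality forces $I(x)\subseteq I(v)$. It then forces $x=v$, because a table supported on a forest is determined by its margins. Hence $v$ is a vertex satisfying (5) with $Q=I_{28}$, and Lemma 6 applies. $\square$

The second construction cuts a product of simplices by a hyperplane. The edge count is the familiar one for the middle cut of a cube, cf. [7].

**Proposition 8.** *Let $d_1,\dots,d_m$ be positive integers with sum $D$, and write $\prod_b(1+y+\dots+y^{d_b})=\sum_kt_ky^k$. Then*

$$U_{D+m}\ge\sum_{k<D/2}(D-2k)\,t_k. \tag{6}$$

*Proof.* Let $x=(x_1,\dots,x_m)$, where $x_b$ is a probability vector on $\{0,\dots,d_b\}$. Its *level* is $\sum_{b,i}i\,x_{bi}$. Let $P$ be the section of this product of simplices at level $\lfloor D/2\rfloor+\frac12$.

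The vertices of $P$ correspond to the edges of the product that cross this level. The product has $t_k$ vertices of level $k$, each with $D-k$ higher neighbours and $k$ lower neighbours. Sum the difference over all vertices below the cut. Edges entirely below the cut cancel, so the right-hand side of (6) counts the vertices of $P$.

Let $W$ be block diagonal, with entries $|i-j|$ in each block. At a vertex $v$ of $P$, one block has masses $1-\theta$ and $\theta$ at positions $a<a'$, where $0<\theta<1$. All other blocks are unit vectors. In each block $b$, consider the function

$$i\ \mapsto\ (Wv)_{bi}-(1-2\theta)\,i=\sum_j|i-j|\,v_{bj}-(1-2\theta)\,i .$$

Since $|1-2\theta|<1$, it is minimal exactly on $[a,a']$ in the mixed block, and exactly at the occupied position in every other block.

The level and the block sums are constant on $P$, so $v^\top W(x-v)\ge0$ for all $x\in P$. Equality holds only if $x$ agrees with $v$ outside the mixed block and is supported on $[a,a']$ inside it. In that case the mixed blocks of $x$ and $v$ have the same mean. The masses of $x$ at $a$ and $a'$ are therefore at most $1-\theta$ and $\theta$, so $v^\top(x-v)<0$ unless $x=v$.

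Consequently $Q=I_{D+m}-sW$ satisfies (5) at all vertices for large $s$, and Lemma 6 applies. $\square$

Order 14 needs a third construction. We use the trigonometric model of the dual of a cyclic polytope [4], which has the pattern of 27 supports in [1, Example 11]. We then duplicate coordinates, as is done there.

**Proposition 9.** $U_{14}\ge230$.

*Proof.* Let $P\subset\mathbb R^9$ consist of the nonnegative vectors $(g(40^\circ j))_{j\in\mathbb Z_9}$, where $g$ is a trigonometric polynomial of degree at most 2 with constant term 1.

For two disjoint pairs $\{a,a+1\}$ and $\{a+k,a+k+1\}$, put $\alpha=20^\circ k$ and $\psi=40^\circ a+20^\circ+\alpha$. The product

$$\big(\cos20^\circ-\cos(\theta-\psi+\alpha)\big)\big(\cos20^\circ-\cos(\theta-\psi-\alpha)\big)$$

vanishes at these four nodes and is positive at the other five. Dividing by its constant term $\nu_k=\cos^2 20^\circ+\frac12\cos2\alpha$ gives

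$$g=1-\rho_k\cos(\theta-\psi)+\tau_k\cos2(\theta-\psi),\qquad \rho_k=\frac{2\cos20^\circ\cos\alpha}{\nu_k},\quad \tau_k=\frac1{2\nu_k}.$$

Four zeros determine $g$, so the types $k=2,3,4$ give 27 vertices of the four-dimensional polytope $P$, each with four neighbours. Type 5 describes the same vertices as type 4.

The neighbours are the vertices sharing three zeros. They arise by sliding one pair one step, which changes $k$ by $\pm1$ and $\psi$ by $\pm20^\circ$. For $k=2$ the two inward slides are replaced by shifts of all four zeros, which change $\psi$ by $\pm40^\circ$.

The inner product of two vertices is $9+\frac92S$, where

$$S=\rho_k\rho_{k'}\cos(\psi-\psi')+\tau_k\tau_{k'}\cos2(\psi-\psi').$$

To three decimals, $(\rho_k,\tau_k)$ equals $(1.484,0.516)$, $(1.484,0.790)$, $(0.790,1.210)$, $(-0.790,1.210)$ for $k=2,3,4,5$. This gives:

| type $k$ | $S$ with itself | $S$ with its neighbours |
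|---|---|---|
| 2 | 2.47 | 1.73, 2.38 |
| 3 | 2.83 | 2.38, 1.83 |
| 4 | 2.09 | 1.83, 0.54 |

So all 27 vertices satisfy (5) with $Q=I_9$.

Now substitute $x_j=x_j'+x_j''$ with $x_j',x_j''\ge0$ for $j\in[1:5]$. On the resulting polytope in $\mathbb R^{14}$, use the form $\|x\|^2-\sum_{j=1}^5x_j'x_j''$. Each of the finitely many points above one of our vertices with all products $x_j'x_j''=0$ is a strict local maximizer. A vertex with $\ell$ positive coordinates in $[1:5]$ has $2^\ell$ such points above it.

Of the nine pairs $\{a,a+1\}$, four lie in $[1:5]$, two meet it once, and three miss it. Listing the disjoint couples gives $3,6,13,4,1$ vertices with $\ell=1,2,3,4,5$. The total is $6+24+104+64+32=230$, and Lemma 6 applies. $\square$

### 3.3 Discussion and consequences

Table 1 collects the bounds for $13\le n\le25$. An entry such as $2^3,3$ stands for $(d_b)=(2,2,2,3)$ in Proposition 8.

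| $n$ | construction | $t_k$ for $k<D/2$ | $U_n\ge$ | $\lceil1.4746^n\rceil$ |
|---|---|---|---|---|
| 13 | $2^3,3$ | 1, 4, 10, 17, 22 | 160 | 156 |
| 14 | Proposition 9 | | 230 | 230 |
| 15 | $2^5$ | 1, 5, 15, 30, 45 | 350 | 339 |
| 16 | $2^4,3$ | 1, 5, 15, 31, 49, 61 | 524 | 500 |
| 17 | $2^5,1$ | 1, 6, 20, 45, 75, 96 | 751 | 737 |
| 18 | $2^6$ | 1, 6, 21, 50, 90, 126 | 1152 | 1087 |
| 19 | $2^5,3$ | 1, 6, 21, 51, 95, 141, 171 | 1694 | 1603 |
| 20 | $2^6,1$ | 1, 7, 27, 71, 140, 216, 267 | 2445 | 2364 |
| 21 | $2^7$ | 1, 7, 28, 77, 161, 266, 357 | 3738 | 3485 |
| 22 | $2^6,3$ | 1, 7, 28, 78, 167, 287, 407, 483 | 5424 | 5139 |
| 23 | $2^7,1$ | 1, 8, 35, 105, 238, 427, 623, 750 | 7869 | 7578 |
| 24 | Proposition 2 | | 15120 | 11174 |
| 25 | $2^7,3$ | 1, 8, 36, 113, 273, 532, 861, 1177, 1373 | 17238 | 16477 |

Table 1: Lower bounds for thirteen consecutive orders

For several individual orders, the computer search in [1] gives larger numbers. The entries above suffice for the following uniform bounds.

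**Corollary 10.**

(a) $\gamma\ge\sqrt[28]{80640}\approx1.4970$.

(b) $U_n\ge1.4746^n$ for $n\ge13$.

(c) $U_n\ge6300^{n/22}$ for $n\ge142$.

*Proof.* Subtracting a large multiple of the all-ones matrix makes any form negative on the simplex. So Lemma 4 gives $U_{n+m}\ge U_nU_m$.

Part (a) now follows from Proposition 7. Part (b) follows from Table 1, since every $n\ge13$ is a sum of integers in $[13:25]$.

For (c), write $n=24m+k$ with $13\le k\le36$. Proposition 2 and (b) give

$$\ln U_n\ge0.4009\,(n-k)+0.3883\,k\ge0.4009\,n-0.4536 .$$

For $n\ge142$ this is at least $0.3977\,n$, and $0.3977>\frac1{22}\ln6300$. $\square$

Part (b) implies [1, Corollary 22(b)], whose basis is $(105^{1/12}\,157^{1/13})^{1/2}=1.474598\ldots$. Part (c) is [1, Corollary 22(c)], with the threshold 420 lowered to 142.

## 4 Conclusion

The number 15120 counts the placements of one spanning tree in a $3\times8$ table. This proves the bound $1.4933$ of [1] for all six growth rates, using only a congruence, the KKT inequalities, symmetry and block diagonal sums. The $4\times7$ table shows that $15120^{1/24}$ is not the true value of $\gamma$. We do not determine that value.
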